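\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title[The Equi-Energy Sampler with Feedback]{Convergence of the equi-energy sampler with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the equi-energy (EE) sampler of Kou, Zhou \& Wong (2006), a chain jumps to a state of similar energy drawn from the recorded past of another chain. The convergence proof of Andrieu, Jasra, Doucet \& Del Moral (2008), like those which followed it, requires information to travel in one direction only. We determine which patterns of feedback are compatible with a strong law of large numbers. Our main result is that a reversible chain may feed \emph{itself}: the strong law holds on a general state space, for any finite number of energy rings and any jump probability less than one. No contraction, drift or stability condition is imposed; for example, random walk Metropolis kernels are covered with no condition on the tails of the target. The proof uses a Lyapunov function built from the square root of a resolvent. We then show that self-feeding is the only safe form of feedback. A pattern of interaction between several chains always yields a consistent sampler if and only if its graph has no directed cycle of length two or more. For every other graph there is an example on eight points in which the strong law fails with probability one.
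\end{abstract}
\maketitle

\section{Introduction}

The equi-energy sampler (Kou et al.~2006) is a method for simulating from a probability measure $\pi$ on a measurable space $(E,\mathscr{E})$. The space is cut into energy rings and several chains are run at different temperatures. From time to time a chain proposes a jump to a point of its current ring that was visited earlier by the next hotter chain. Andrieu et al.~(2008) described this mechanism by a \emph{non-linear} Markov kernel $K_\mu$, into which the empirical measure of a feeding chain is inserted, and proved a strong law of large numbers (SLLN) for one feeding chain. The theory has since been extended in several directions, but always with the chains arranged in a hierarchy; see Section 3.

From the non-linear point of view the hierarchy is not obviously needed. One may insert the chain's own empirical measure into $K_\mu$, which gives a self-interacting approximation in the sense of Andrieu et al.~(2007). Further, the conditional law of the state given the energy is the same at all temperatures, so the past of any chain looks like a legitimate source of jumps for any other. This raises a basic question about the method: which chains may read which histories?

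We answer this question for reversible kernels. Theorem \ref{thm:self} states that a chain which jumps into its own past satisfies the SLLN, however strong the interaction. Theorem \ref{thm:graph} states that a feeding graph guarantees the SLLN exactly when its only directed cycles are loops, and that otherwise the SLLN can fail almost surely.

Most of the work is in the first theorem. There is no feeding chain to condition upon, and the map from $\mu$ to the invariant measure of $K_\mu$ need not be a contraction. In addition, each ring renews its contents at its own speed, which depends upon the errors in all the other rings. We use an inequality that holds whatever these speeds are. The algorithms are defined in Section 2 and the results are proved in Section 4.

\section{Notation and Algorithm}

\subsection{Notation}

We write $\mathscr{P}(E)$ for the probability measures on $(E,\mathscr{E})$, $\mathcal{B}_b(E)$ for the bounded measurable functions, with supremum norm $\|\cdot\|_\infty$, and $\I_A$ for the indicator of $A$. Kernels act on functions as $Kf$ and on measures as $\mu K$. For a function $g$, $g\mu$ is the measure $g(x)\mu(dx)$, $gK$ is the kernel $g(x)K(x,dy)$ and $g\otimes\mu$ is the kernel $g(x)\mu(dy)$. A kernel $A$ is \emph{$\pi$-symmetric} if $\pi(dx)A(x,dy)$ is a symmetric measure; in that case $(u\pi)A=(Au)\pi$ for $u\geq0$. The letter $b$ denotes a finite constant which may change from line to line.

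For a process $\{X_n\}_{n\geq0}$ with natural filtration $\{\mathscr{G}_n\}$, put
\[
N_n:=\sum_{k=0}^n\delta_{X_k},\qquad N_{-1}:=0,\qquad S_n:=\frac{N_n}{n+1}.
\]
The energy rings form a measurable partition $E=\bigcup_{j=1}^dE_j$, and every target measure is assumed to charge every ring. For $x\in E_j$, let $\mu_x:=\I_{E_j}\mu/\mu(E_j)$, with $\mu_x:=\delta_x$ if $\mu(E_j)=0$. We abbreviate $(S_n)_x$ to $S_{n,x}$.

\subsection{Algorithm}

Let $K$ be a Markov kernel with invariant measure $\pi$, let $\epsilon\in(0,1)$ and define
\begin{equation}\label{eq:kernel}
K_\mu(x,dy):=(1-\epsilon)K(x,dy)+\epsilon\,\mu_x(dy).
\end{equation}
The \emph{self-fed sampler} starts at $X_0=x_0$ and draws $X_{n+1}$ from $K_{S_n}(X_n,\cdot)$. Thus, with probability $\epsilon$, it moves to a uniformly chosen entry of its own history in the current ring.

For the general sampler, let $\pi_1,\dots,\pi_r\in\mathscr{P}(E)$ have strictly positive densities, denoted by the same symbols, with respect to a common measure. Let $K_i$ leave $\pi_i$ invariant. The EE jump of chain $i$ into the history of chain $k$ is given by
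\[
Q^{ik}_\mu f(x):=f(x)+\int\mu_x(dy)\Big(1\wedge\frac{\pi_i(y)\pi_k(x)}{\pi_i(x)\pi_k(y)}\Big)[f(y)-f(x)].
\]
Fix $\epsilon_{ik}\geq0$ with $\epsilon_i:=\sum_k\epsilon_{ik}<1$, and write $S_n^k$ for the empirical measure of chain $k$. Given the past of all the chains, they move independently:
\begin{equation}\label{eq:network}
X^i_{n+1}\sim(1-\epsilon_i)K_i(X_n^i,\cdot)+\sum_{k=1}^r\epsilon_{ik}Q^{ik}_{S_n^k}(X_n^i,\cdot).
\end{equation}
The \emph{feeding graph} has an arrow $k\to i$ whenever $\epsilon_{ik}>0$. Kou et al.~(2006) use the path $1\to2\to\cdots\to r$. The self-fed sampler is one vertex with a loop.

\medskip
\noindent\emph{\textbf{Remark 1}. The jump above is the original one of Kou et al.~(2006). Andrieu et al.~(2008) study a variant in which every jump is followed by a step of $K_i$.}

\medskip
\noindent\emph{\textbf{Remark 2}. If each $S_n^k$ in (\ref{eq:network}) is replaced by $\pi_k$, the resulting kernel leaves $\pi_i$ invariant. This is the usual informal justification of the EE sampler. It applies to every feeding graph, so Theorem \ref{thm:graph} shows that it can lead to a false conclusion.}

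\section{Discussion of Previous Results}

\subsection{One-way feeding}

After the discussion of Atchad\'e \& Liu (2006), Andrieu et al.~(2008) obtained the SLLN for two chains with uniformly ergodic kernels. They assumed an almost sure lower bound on the empirical masses of the rings. Hua \& Kou (2011) treated any number of chains on a countable space. Andrieu et al.~(2011), Fort et al.~(2011) and Schreck et al.~(2013) proved convergence of this and related samplers under drift conditions. Fluctuations are studied by Atchad\'e (2010) and Bercu et al.~(2012), and finite sample bounds by Pillai \& Smith (2013).

These arguments first establish the convergence of the feeding chain and then deduce that of the chain which it feeds. When the graph has a cycle, even a loop, such an induction has nowhere to start.

\subsection{Self-interacting chains}

Write $\omega(\mu)$ for the invariant measure of $K_\mu$. Del Moral \& Miclo (2004) prove convergence of self-interacting chains when the interaction is weak enough for $\omega$ to be contractive. This cannot be expected for (\ref{eq:kernel}). If a ring can be left only from a rare set, a small change in the mass that $\mu$ gives to this set produces a large change in $\omega(\mu)$.

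The dynamical method of Bena\"{\i}m (1997) relates the process to the equation $\dot\mu=\omega(\mu)-\mu$, whose long-time behaviour must then be found. For $d=1$ this equation is linear, and the process is a close relative of the measure-valued P\'olya urns of Mailler \& Marckert (2017) and Bandyopadhyay et al.~(2020). For $d\geq2$ it is non-linear. On a finite space, $\omega$ is a step of the iterative aggregation/disaggregation method, applied to a resolvent of $K$; see Earle \& Van Koten (2022) for its local convergence. That iteration renews all the rings at the same speed, and the sampler does not.

Our key estimate says that a certain linear evolution grows at least as fast as the $\pi$-average of its rates. It is in the tradition of the eigenvalue inequalities of Friedland \& Karlin (1975), Donsker \& Varadhan (1975) and, for time-dependent rates, Hutson et al.~(2001). From this literature we borrow the idea of integrating the logarithm of a positive solution against $\pi$.

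\section{Ergodicity Results}

\subsection{Assumptions}

Let $\PP^K_x$ be the law of the ordinary Markov chain with kernel $K$ started at $x$, and let $\tau_C\geq1$ be its first return time to $C$. For the self-fed sampler we assume the following.

\begin{itemize}
\item[(\textbf{A1})] (\emph{Reversibility}): $K$ is $\pi$-symmetric and Harris recurrent. The latter means that, from any starting point, each set of positive $\pi$-measure is almost surely visited infinitely often.
\item[(\textbf{A2})] (\emph{Minorization below the top ring}): There is a set $C\in\mathscr{E}$ with $\pi(C)>0$, $x_0\in C$ and $C^c\subset E_d$, and there are $L\in\mathbb{N}$, $\phi>0$, $\nu\in\mathscr{P}(E)$, such that $P:=L^{-1}\sum_{k=1}^LK^k$ satisfies $P\geq\phi\,\I_C\otimes\nu$.
\item[(\textbf{A3})] (\emph{Return times}): $\sum_{l\geq0}\sup_{x\in C}\PP^K_x(\tau_C>l)<\infty$.
\end{itemize}
For the general sampler (\ref{eq:network}) we assume:
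\begin{itemize}
\item[(\textbf{A4})] (\emph{Several chains}): Each $(K_i,\pi_i,x_0^i)$ satisfies (A1--3). If chain $i$ is fed by another chain, then either $K_i$ satisfies (A2) with $C=E$, or $\pi_i/\pi_k$ is bounded for some $k\neq i$ with $\epsilon_{ik}>0$.
\end{itemize}

\subsection{Discussion of Assumptions}

Conditions (A1--3) concern the ordinary kernel $K$ alone. Nothing is assumed about $\epsilon$ or about the empirical measures. The ratio in (A4) is bounded when a bounded density is tempered and $k$ is hotter than $i$.

Reversibility turns (A2) into a symmetric bound. Since $\pi=\pi P\geq\phi\pi(C)\nu$, we have $\nu=v\pi$ for a bounded $v$. Then $\nu P=(Pv)\pi$, and $Pv\geq\phi\,\pi(v^2)\geq\phi$ on $C$. Hence
\begin{equation}\label{eq:sym}
P^2\geq\phi^2\,\I_C\otimes(\I_C\pi).
\end{equation}

Assumptions (A1--3) hold in each of the following cases.
\begin{enumerate}
\item $K$ is reversible and uniformly ergodic, and the rings are arbitrary. Take $C=E$.
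\item $E$ is countable, $K$ is reversible and irreducible, and $E_1,\dots,E_{d-1}$ are finite. Take $C$ finite.
\item $E=\mathbb{R}^p$, $\pi$ has a continuous positive density and $E_1,\dots,E_{d-1}$ are bounded. The kernel $K$ is random walk Metropolis with proposal density $\psi(|x-y|)$, where $\psi$ is bounded and non-increasing.
\end{enumerate}
In case (3), (A1) is standard, and so is the minorization on any closed ball (Tierney 1994; Roberts \& Tweedie 1996). Let $C$ be a closed ball containing $x_0$ and $E\setminus E_d$, and let $C'$ be the concentric ball whose radius is larger by $2$. For $x\in C$ and $y\in E$,
\[
\psi(|x-y|)\leq b\int_{C'}\psi(|x'-y|)\,dx'.
\]
Indeed, if $|x-y|\geq1$ then $C'$ contains a ball of radius $1/2$ whose points are all at least as close to $y$ as $x$ is; otherwise $C'$ contains the unit ball about $y$. The density is bounded above and below on $C'$, so $K(x,\cdot)\leq\delta_x+b(\I_{C'}\pi)K$ for $x\in C$. By (\ref{eq:sym}) applied to $C'$, this is at most $\delta_x+b\sum_{k=1}^{L'}(\I_C\pi)K^k$ for some $L'$. Decomposing at the last visit to $C$ before time $k$ and using stationarity gives
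\[
\sup_{x\in C}\PP^K_x(\tau_C>l)\leq b\int_C\pi(dx)\PP^K_x(\tau_C>l),\qquad l\geq1.
\]
Kac's formula now yields (A3).

\subsection{SLLN for the Self-Fed Sampler}

\subsubsection{Strategy of the Proof}

Between two jumps the sampler makes a geometric number of steps of $K$. We therefore introduce the resolvent and its square root:
\[
R:=\epsilon\sum_{k\geq0}(1-\epsilon)^kK^k,\qquad
B:=\sqrt{\epsilon}\sum_{k\geq0}\binom{2k}{k}\Big(\frac{1-\epsilon}{4}\Big)^kK^k.
\]
By the binomial series for $(1-z)^{-1/2}$, both are $\pi$-symmetric Markov kernels and $B^2=R$.

A martingale argument shows that every scaling limit $M_t$ of $N_{\lfloor nt\rfloor}/n$ solves
\[
\dot M_t=(c_tM_t)R,\qquad c_t=\frac{d}{dt}\log M_t(E_j)\ \text{ on }E_j.
\]
We make no attempt to compute the rates $c_t$, and we treat the equation as a linear one. Its kernel $c_tR$ is not symmetric. However, on writing $M_t=\eta_tB$ we obtain $\dot\eta_t=\eta_tBc_tB$, and $Bc_tB$ is $\pi$-symmetric \emph{for every} $c_t$. As a result, the density $u_t$ of $\eta_t$ satisfies $\frac{d}{dt}\pi(\log u_t)\geq\pi(c_t)$. The right-hand side is itself an exact derivative, so
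\begin{equation}\label{eq:U}
U(t):=\sum_{j=1}^d\pi(E_j)\log\frac{M_t(E_j)}{\pi(E_j)}-\pi(\log u_t)
\end{equation}
is non-increasing. This will force $M_t=t\pi$. As $K$ need not be uniformly ergodic, we must also show that no mass is lost in the top ring.

\subsubsection{Main Result}

\begin{thm}\label{thm:self}
Assume (A1--3). For any $\epsilon\in(0,1)$ and $f\in\mathcal{B}_b(E)$, the self-fed sampler satisfies
\[
S_n(f)\longrightarrow\pi(f)\quad\text{almost surely},\qquad\EE[f(X_n)]\longrightarrow\pi(f).
\]
\end{thm}

The proof uses three lemmas. Define
\[
q_l:=(\I_{C^c}R)^l1,\qquad\rho_l:=\sup_{x\in C}Rq_l(x).
\]
Both are non-increasing in $l$. For $l\geq1$, the function $q_l$ vanishes outside $E_d$ and
\begin{equation}\label{eq:q}
Rq_l\leq q_{l+1}+\rho_l.
\end{equation}

\begin{lem}\label{lem:kernel}
We have $q_l\downarrow0$ pointwise and $\sum_l\rho_l<\infty$. Moreover,
\begin{equation}\label{eq:minor}
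R\geq h\otimes(h\pi),\qquad h:=h_0\sum_{k\geq0}\Big(\frac{1-\epsilon}{2}\Big)^kK^k\I_C,
\end{equation}
with $h_0:=\sqrt\epsilon(1-\epsilon)^L\phi$. Finally, $\theta:=\frac12\inf_xR(x,E_d)>0$.
\end{lem}

\begin{proof}
Run the chain with kernel $K$ and record each of its successive states an independent number of times, equal to $k\geq0$ with probability $(1-\epsilon)\epsilon^k$. The records form a chain with kernel $R$, and $Rq_l(x)$ is the probability that the first $l$ records lie outside $C$. Each visit to $C$ is recorded at least once with probability $\epsilon$, so (A1) gives $q_l\downarrow0$.

By (A3), the lengths of the excursions from $C$ are conditionally dominated, in the stochastic order, by one integrable variable. The same is then true of the numbers of records made during these excursions. The number of excursions before the first recorded visit to $C$ is geometric and independent of them. Hence, for $x\in C$, the number of records preceding the first one in $C$ is dominated by an integrable variable whose law does not depend on $x$. This gives $\sum_l\rho_l<\infty$.

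Let $G:=\sum_k2^{-k}(1-\epsilon)^kK^k$. Since $k+1\leq2^k$, we have $G^2\leq R/\epsilon$. Also $KR\leq R/(1-\epsilon)$. Together with (\ref{eq:sym}), these bounds give
\[
R\geq\epsilon(1-\epsilon)^{2L}GP^2G\geq h_0^2\,(G\I_C)\otimes((G\I_C)\pi),
\]
which is (\ref{eq:minor}). By (A1), $h>0$ on $E$. Thus $R(x,E_d)\geq h_0\pi(h\I_{E_d})>0$ on $C$, while $R(x,E_d)\geq\epsilon$ on $E_d$.
\end{proof}

\begin{lem}\label{lem:mart}
Let $e_n(f):=N_n(f)-\sum_{k<n}S_{k,X_k}(Rf)$. There is a constant $b=b(\epsilon)$ such that, for $\|f\|_\infty\leq1$ and $n\geq1$,
\[
\PP(|e_n(f)|>n^{2/3})\leq b\exp(-n^{1/3}/b).
\]
In particular, for every $f\in\mathcal{B}_b(E)$,
\begin{equation}\label{eq:star}
e_n(f)/n\longrightarrow0\quad\text{almost surely}.
\end{equation}
\end{lem}

\begin{proof}
The function $\hat f:=Rf/\epsilon$ solves the discounted Poisson equation $\hat f-(1-\epsilon)K\hat f=f$. Hence $W_n:=N_{n-1}(f)+\hat f(X_n)$ satisfies
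\begin{equation}\label{eq:W}
\EE[W_{n+1}\mid\mathscr{G}_n]=W_n+S_{n,X_n}(Rf).
\end{equation}
The martingale $W_n-W_0-\sum_{k<n}S_{k,X_k}(Rf)$ has increments bounded by $2/\epsilon$, and it differs from $e_n(f)$ by at most $2/\epsilon$. Apply Azuma's inequality and the Borel--Cantelli lemma.
\end{proof}

\begin{lem}\label{lem:tight}
Almost surely, $\lim_{l\to\infty}\limsup_{n\to\infty}S_n(q_l)=0$.
\end{lem}

\begin{proof}
Put $D_n:=N_n(E_d)$. By (\ref{eq:star}), $D_n\geq\theta n$ for all large $n$.

We first obtain a crude bound for very large $l$. Take $f=q_l$, $l\geq1$, in (\ref{eq:W}). Then $W_n\geq N_n(q_l)$, and $W_0\leq\rho_l/\epsilon$ because $x_0\in C$. By (\ref{eq:q}),
\[
\EE[W_{n+1}\mid\mathscr{G}_n]\leq W_n+\I_{E_d}(X_n)\frac{W_n}{D_n}+\rho_l=\frac{D_n+1}{D_{n-1}+1}W_n+\rho_l.
\]
Dividing by $D_n+1$ and iterating gives $\EE[W_n/(D_{n-1}+1)]\leq(n+1/\epsilon)\rho_l$. Therefore
\[
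\EE[N_n(q_l)]\leq(n+1)(n+1/\epsilon)\rho_l.
\]
As $\rho_l$ is monotone and summable, $\rho_l\leq b/l$. So $\sum_n\EE[N_n(q_{n^4})]<\infty$, and $\sup_{l\geq n^4}N_n(q_l)\to0$ almost surely.

For $l<n^4$ we use Lemma \ref{lem:mart}, a union bound and (\ref{eq:q}). Combining the two ranges, almost surely, for all large $n$ and \emph{all} $l\geq1$,
\[
N_n(q_l)\leq\sum_{k<n}\I_{E_d}(X_k)\frac{N_k(q_{l+1})}{D_k}+n\rho_l+n^{2/3}.
\]
Fix such a realization. Let $n_i$ be the time of the $i$th visit to $E_d$, and set $Y_l(i):=N_{n_i}(q_l)/i\in[0,1]$ and $Y_l(0):=0$. Since $n_i\leq i/\theta$ eventually, for every sufficiently large $i_0$ we have
\begin{equation}\label{eq:rec}
Y_l(i)\leq\frac1i\sum_{j=0}^{i-1}Y_{l+1}(j)+\frac{\rho_l+i^{-1/3}}{\theta},\qquad i\geq i_0,\ l\geq1.
\end{equation}

To iterate this inequality, introduce an auxiliary chain with $J_0=i$ and $J_{k+1}$ uniform on $\{0,\dots,J_k-1\}$. Let $\sigma$ be the first time at which it is below $i_0$. The chain visits a given $j<i$ with probability $1/(j+1)$, and $\sigma\to\infty$ in probability as $i\to\infty$. Writing $\mathbf{E}$ for its expectation, (\ref{eq:rec}) gives
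\[
Y_l(i)\leq\mathbf{E}\Big[\max_{j<i_0}Y_{l+\sigma}(j)\Big]+\frac1\theta\Big(\sum_{k\geq l}\rho_k+i^{-1/3}+\sum_{j\geq i_0}j^{-4/3}\Big).
\]
The first term involves finitely many points $X_k$, so it tends to zero as $i\to\infty$ because $q_l\downarrow0$. Letting $i\to\infty$ and then $i_0\to\infty$, we find $\limsup_iY_l(i)\leq\theta^{-1}\sum_{k\geq l}\rho_k$. The result follows since $S_n(q_l)\leq Y_l(D_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:self}]
\emph{Step 1: reduction to a compact space.} Fix $f$. Let $\mathcal{A}$ be the smallest closed subalgebra of $\mathcal{B}_b(E)$ which contains $1$, $f$, $\I_C$ and the $\I_{E_j}$ and is stable under $K$. It is separable, it is stable under $R$ and $B$, and it contains $h$ and the $q_l$. We fix a realization for which the conclusion of Lemma \ref{lem:tight} holds and (\ref{eq:star}) holds on a dense sequence $(g_k)$ in $\mathcal{A}$, hence on all of $\mathcal{A}$. From here to the end of Step 5 the argument is deterministic.

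Let $\hat E$ be the closure in $\mathbb{R}^{\mathbb{N}}$ of the image of $x\mapsto(g_k(x))_k$. It is compact and metrizable, and the Stone--Weierstrass theorem identifies $\mathcal{A}$ with the continuous functions on $\hat E$. By the Riesz theorem, our measures and kernels induce measures and Feller kernels on $\hat E$. The rings and $C$ become sets which are both open and closed. Every relation that can be tested on $\mathcal{A}$ is preserved. This includes $\pi$-symmetry, the series defining $R$, $B$ and $h$, the bound (\ref{eq:minor}), and $\pi(q_l)\to0$. We work on $\hat E$ with the same notation.

Harris recurrence may be lost, and $h$ may vanish at the new points. But if $h(x)=0$, then $K^k\I_C(x)=0$ for all $k$, so $q_l(x)=1$ for all $l$. Let $\mathscr{L}$ be the compact set of weak limit points of $(S_n)$. Lemma \ref{lem:tight} and (\ref{eq:star}) give
\begin{equation}\label{eq:null}
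\pi(h=0)=0,\qquad\mu(h=0)=0\ \text{ and }\ \mu(E_d)\geq\theta\quad\text{for all }\mu\in\mathscr{L}.
\end{equation}
By compactness, $\kappa:=\inf_{\mu\in\mathscr{L}}\mu(h\I_{E_d})>0$. We must show that $\mathscr{L}=\{\pi\}$.

\smallskip
\emph{Step 2: the limiting equation.} If $X_k\notin E_d$ then $S_{k,X_k}(h)\geq h_0$. If $X_k\in E_d$ then $S_{k,X_k}(h)\geq S_k(h\I_{E_d})$, which exceeds $\kappa/2$ for large $k$. By (\ref{eq:minor}) there is thus an $a>0$ such that
\begin{equation}\label{eq:a}
S_{k,X_k}(R\I_{E_j})\geq a\quad\text{for all }j\text{ and all large }k.
\end{equation}

Let $\mu\in\mathscr{L}$ and put $M_t^n:=N_{\lfloor nt\rfloor}/n$. For $s<t$, the measure $M_t^n-M_s^n$ is non-negative with mass at most $t-s+1/n$. By the Arzel\`a--Ascoli argument there is a subsequence along which $S_n\to\mu$ and $M_t^n(g)\to M_t(g)$, locally uniformly in $t\geq0$, for each continuous $g$. The measures $M_t$ increase with $t$ and have mass $t$. Also $M_t/t\in\mathscr{L}$ and $M_1=\mu$.

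Put $m_j(t):=M_t(E_j)$. It is Lipschitz, and (\ref{eq:star}) and (\ref{eq:a}) give $a\leq m_j'\leq1$ almost everywhere. Relation (\ref{eq:star}) also reads
\[
M_t^n(g)=\sum_{j=1}^d\int_{[0,t]}\frac{M_s^n(\I_{E_j}Rg)}{M_s^n(E_j)}\,dM_s^n(E_j)+o(1).
\]
The integrands are bounded, and converge locally uniformly on $(0,\infty)$ to continuous limits. We may therefore pass to the limit:
\begin{equation}\label{eq:limit}
M_t=\int_0^t(c_sM_s)R\,ds,\qquad c_s:=\sum_{j=1}^d\frac{m_j'(s)}{m_j(s)}\I_{E_j}\geq\frac as.
\end{equation}

\smallskip
\emph{Step 3: $M_t$ dominates a multiple of $t\pi$.} We have $(c_sM_s)(h)\geq a\kappa$, so (\ref{eq:minor}) and (\ref{eq:limit}) give $M_t\geq a\kappa h_0t\,\I_C\pi$. Hence $c_sM_s\geq\beta\,\I_C\pi$ with $\beta:=a^2\kappa h_0$. Since $\pi R=\pi$,
\[
\Delta_t:=\beta m_d(t)\pi-M_t=\int_0^t\big(\beta m_d'(s)\pi-c_sM_s\big)R\,ds.
\]
The signed measure in parentheses is non-positive on $C$. On $C^c\subset E_d$ it equals $(m_d'/m_d)(s)\Delta_s$. Thus
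\[
\Delta_t\leq\int_0^t\frac{m_d'(s)}{m_d(s)}\,\Delta_s(\I_{C^c}R)\,ds.
\]
Starting from $\Delta_t\leq\beta m_d(t)\pi$, induction gives $\Delta_t\leq\beta m_d(t)\,\pi(\I_{C^c}R)^l$ for every $l$. The last measure has mass $\beta m_d(t)\pi(q_l)\to0$. Therefore $\Delta_t\leq0$, and $M_t\geq\beta at\,\pi$.

\smallskip
\emph{Step 4: the Lyapunov function.} Define $\eta_t:=\int_0^t(c_sM_s)B\,ds$. Then $M_t=\eta_tB$, so $\eta_t$ has mass $t$. With $\delta:=\beta a^2$,
\begin{equation}\label{eq:eta}
\eta_t=\int_0^t\eta_sBc_sB\,ds,\qquad\delta t\,\pi\leq\eta_t\leq\epsilon^{-1/2}M_t.
\end{equation}
The lower bound comes from Step 3, and the upper bound from the first term in the series for $B$.

Let $u_t\geq\delta t$ be the density of the absolutely continuous part of $\eta_t$ with respect to $\pi$; a singular part is allowed. Let $\dot u_s\geq0$ be the corresponding density for $(c_sM_s)B$. Taking this density is a bounded linear map from measures to $L^1(\pi)$, and each $s\mapsto(\I_{E_j}M_s)B$ is continuous in total variation. So there are jointly measurable versions with $u_t=\int_0^t\dot u_s\,ds$. By Tonelli's theorem, for $0<t<t'$,
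\[
\pi(\log u_{t'})-\pi(\log u_t)=\int_t^{t'}\pi(\dot u_s/u_s)\,ds.
\]

Since $Bc_sB\geq(a/s)R$, inequality (\ref{eq:minor}) allows us to write
\[
Bc_sB=\frac as\,h\otimes(h\pi)+A_s,
\]
where $A_s$ is a non-negative $\pi$-symmetric kernel. As $\eta_s\geq u_s\pi$, it follows that
\[
\dot u_s\geq\frac as\,\eta_s(h)\,h+A_su_s.
\]
Symmetry and the inequality $z+1/z\geq2$ give
\begin{align*}
\pi\Big(\frac{A_su_s}{u_s}\Big)&=\frac12\iint\pi(dx)A_s(x,dy)\Big[\frac{u_s(y)}{u_s(x)}+\frac{u_s(x)}{u_s(y)}\Big]\\
&\geq\pi(A_s1)=\pi(c_s)-\frac as\,\pi(h)^2.
\end{align*}
Now $\pi(c_s)=\sum_j\pi(E_j)(\log m_j)'(s)$. The function $U$ of (\ref{eq:U}) therefore satisfies
\begin{equation}\label{eq:diss}
U(t')+a\int_t^{t'}I(s)\frac{ds}s\leq U(t),\qquad I(s):=\eta_s(h)\,\pi(h/u_s)-\pi(h)^2.
\end{equation}

Put $\bar\eta_s:=\eta_s/s$, $\bar u_s:=u_s/s$ and $\alpha_s:=\bar\eta_s(h)/\pi(h)$, so that $\delta\leq\alpha_s\leq\|h\|_\infty/\pi(h)$. Because $\pi(h\bar u_s)\leq\alpha_s\pi(h)$,
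\begin{equation}\label{eq:I}
\frac{I(s)}{\pi(h)}\geq\pi\Big[h\Big(\frac{\alpha_s}{\bar u_s}+\frac{\bar u_s}{\alpha_s}-2\Big)\Big]\geq0.
\end{equation}
Hence $U$ is non-increasing.

It is also bounded. We have $M_t\geq(Bu_t)\pi$, so three applications of Jensen's inequality yield
\[
\pi(\log u_t)\leq\pi(\log Bu_t)\leq\sum_j\pi(E_j)\log\frac{m_j(t)}{\pi(E_j)}\leq\log t.
\]
That is,
\begin{equation}\label{eq:Ubound}
0\leq U(t)\leq-\pi(\log\bar u_t)\leq\log(1/\delta).
\end{equation}

\smallskip
\emph{Step 5: identification of the limit.} We claim that if $I(s_k)\to0$ then, along a subsequence, $\bar u_{s_k}\to1$ $\pi$-almost everywhere and $\bar\eta_{s_k}\to\pi$ weakly.

Pass to a subsequence along which $\alpha_{s_k}\to\alpha$, $\bar\eta_{s_k}\to\bar\eta$ and $M_{s_k}/s_k\to\mu'\in\mathscr{L}$. By (\ref{eq:I}) and (\ref{eq:null}), we may also assume that $\bar u_{s_k}\to\alpha$ almost everywhere. Fatou's lemma gives $\bar\eta\geq\alpha\pi$, whereas $\bar\eta(h)=\alpha\pi(h)$. So $\bar\eta-\alpha\pi$ is a non-negative measure carried by $\{h=0\}$. But $\bar\eta\leq\epsilon^{-1/2}\mu'$ by (\ref{eq:eta}), and $\mu'(h=0)=0$. Thus $\bar\eta=\alpha\pi$ and $\alpha=1$, as claimed.

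By (\ref{eq:diss}) and (\ref{eq:Ubound}), $\int_0^1I(s)\,ds/s<\infty$. Hence there are $s_k\downarrow0$ with $I(s_k)\to0$. Since $\bar u_{s_k}\geq\delta$, the claim, Fatou's lemma and (\ref{eq:Ubound}) show that $U(s_k)\to0$ along a subsequence. As $U$ is non-negative and non-increasing, $U\equiv0$ on $(0,\infty)$.

Then (\ref{eq:diss}) gives $I=0$ almost everywhere. Applying the claim to a sequence $s_k\to1$ of zeros of $I$, we obtain $\eta_1=\pi$. Finally, $\mu=M_1=\eta_1B=\pi$. This proves the SLLN.

\smallskip
\emph{Step 6: the marginals.} Return to the space $E$ and let $\Pi(x,\cdot):=\pi_x$, so that $K_\pi=(1-\epsilon)K+\epsilon\Pi$. Since $\Pi^2=\Pi$, the kernel $K_\pi^n$ dominates a multiple of $\sum_{k\leq n-2}\Pi K^k\Pi$. By (A1), for large $n$ this dominates a multiple of $1\otimes\pi$. So $K_\pi$ is uniformly ergodic with invariant measure $\pi$.

The SLLN gives $\|K_{S_n}g-K_\pi g\|_\infty\to0$ almost surely for each $g\in\mathcal{B}_b(E)$. By bounded convergence, $\EE[f(X_{n+k})]-\EE[K_\pi^kf(X_n)]\to0$ as $n\to\infty$, for each $k$. Letting $k\to\infty$ completes the proof.
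\end{proof}

\subsection{General Feeding Graphs}

\begin{thm}\label{thm:graph}
Let $\Gamma$ be a directed graph on $\{1,\dots,r\}$, with loops allowed.
\begin{enumerate}
\item Suppose that $\Gamma$ has no directed cycle of length two or more. Then, for every sampler (\ref{eq:network}) with feeding graph $\Gamma$ which satisfies (A4), $S_n^i(f)\to\pi_i(f)$ almost surely for all $i$ and $f\in\mathcal{B}_b(E)$.
\item Suppose that $\Gamma$ has such a cycle. Then there is a sampler with feeding graph $\Gamma$, on eight points divided into four rings, for which
\[
\PP\big(S_n^i\to\pi_i\text{ for all }i\big)=0
\]
from every initial state. Its kernels $K_i$ are reversible with strictly positive entries, so (A4) holds, and all its jumps are accepted.
\end{enumerate}
\end{thm}

For the second part we use the following special case of Theorem 1 of Brandi\`ere \& Duflo (1996). The case without a remainder is due to Pemantle (1990).

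\begin{quote}
\emph{Let $F$ be a vector field on a Euclidean space which is smooth near a zero $z^*$, and suppose that $DF(z^*)$ has an eigenvalue with positive real part. Let adapted sequences satisfy
\[
Z_{n+1}=Z_n+\frac{F(Z_n)+\xi_{n+1}+\zeta_{n+1}}{n+2},
\]
where the $\xi_n$ are uniformly bounded martingale differences. Suppose that, on the event $\{Z_n\to z^*\}$, we have $\zeta_n=O(1/n)$ and
\[
\liminf_n\inf_{|v|=1}\EE\big[|v\cdot\xi_{n+1}|\,\big|\,\mathscr{G}_n\big]>0.
\]
Then $\PP(Z_n\to z^*)=0$.}
\end{quote}

\begin{proof}[Proof of part (1)]
Order the chains so that every arrow other than a loop goes from a smaller to a larger index, and argue by induction. If no other chain feeds $i$, use Theorem \ref{thm:self} when there is a loop at $i$. When there is none, use the SLLN for positive Harris chains (Meyn \& Tweedie 1993, Chapter 17).

Now let $k\neq i$ feed $i$, and put $w:=\pi_i/\pi_k$. The acceptance probability equals $\int_0^1\I\{w(y)>sw(x)\}\,ds$. The induction hypothesis and the usual Glivenko--Cantelli argument give, for each bounded $g\geq0$,
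\[
\sup_t\big|(S_n^k-\pi_k)(g\,\I\{w>t\})\big|\longrightarrow0\quad\text{almost surely}.
\]
Consequently, for each $f\in\mathcal{B}_b(E)$,
\begin{equation}\label{eq:GC}
\|Q^{ik}_{S_n^k}f-Q^{ik}_{\pi_k}f\|_\infty\longrightarrow0\quad\text{almost surely}.
\end{equation}

Each $Q^{ik}_{\pi_k}$ is a Metropolis--Hastings kernel for $\pi_i$. Hence the Markov kernel
\[
\bar K:=\frac1{1-\epsilon_{ii}}\Big[(1-\epsilon_i)K_i+\sum_{k\neq i}\epsilon_{ik}Q^{ik}_{\pi_k}\Big]
\]
is $\pi_i$-symmetric. It satisfies (A2) with $C=E$. This is clear if $K_i$ does. Otherwise $w$ is bounded for some feeding chain $k$, and then $Q^{ik}_{\pi_k}(x,\cdot)\geq\I_{E_d}\pi_i/\|w\|_\infty$ for $x\in E_d$. So $\bar K$ leads from $E_d$ to the set $C$ of $K_i$ in a fixed number of steps with probability bounded below, and the minorization extends to all of $E$.

By (\ref{eq:GC}), for each $g\in\mathcal{B}_b(E)$, almost surely,
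\begin{equation}\label{eq:pert}
\EE[g(X^i_{n+1})\mid\mathscr{G}_n]=(1-\epsilon_{ii})\bar Kg(X_n^i)+\epsilon_{ii}S^i_{n,X_n^i}(g)+o(1).
\end{equation}
Suppose that $\epsilon_{ii}>0$, and define $R$ from $(\bar K,\epsilon_{ii})$. Then (\ref{eq:W}) holds up to $o(1)$, so (\ref{eq:star}) holds. Lemma \ref{lem:kernel} applies with $C=E$, and the conclusion of Lemma \ref{lem:tight} is trivial because $q_1=0$. Steps 1--5 above use nothing else about the process, so $S_n^i(f)\to\pi_i(f)$.

Suppose that $\epsilon_{ii}=0$. Form $P$ from $\bar K$ as in (A2). It is uniformly ergodic, and $\mathrm{Id}-P$ is $\mathrm{Id}-\bar K$ times a polynomial in $\bar K$. So the Poisson equation $g-\bar Kg=f-\pi_i(f)$ has a bounded solution. The result follows from (\ref{eq:pert}) and the strong law for bounded martingale differences.
\end{proof}

\begin{proof}[Proof of part (2)]
We construct two types of chain, each of which amplifies the errors of the other.

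\smallskip
\emph{The two types.} Let $E_j=\{j^-,j^+\}$ for $j=1,\dots,4$, and let $\lambda\in(0,1/2)$. For type I, give both points of $E_j$ the weight $\varpi_j$, where
\[
(\varpi_1,\varpi_2,\varpi_3,\varpi_4)=(1,1,\lambda,2\lambda),
\]
and let $\pi^{\mathrm I}$ be proportional to these weights. Consider the five edges
\[
\{1^+,2^-\},\quad\{1^-,3^-\},\quad\{1^-,4^-\},\quad\{2^+,3^+\},\quad\{2^+,4^+\}.
\]
From a point of $E_j$, the kernel $K^{\mathrm I}$ crosses each incident edge with probability $\lambda/(2\varpi_j)$, and otherwise does not move. It is $\pi^{\mathrm I}$-symmetric. Type II is obtained by exchanging the ring labels $(1,2)$ with $(3,4)$.

Both targets are uniform within rings, so all jumps are accepted. The rings are exactly the level sets of the energy $-\log(\pi^{\mathrm{II}}/\pi^{\mathrm I})$.

\smallskip
\emph{Linear response.} Let a chain of type I jump with probability $\epsilon:=\lambda/(1+\lambda)$ into a fixed measure $\mu$, and put $x_j:=\log[\mu(j^+)/\mu(j^-)]$. At $x=0$ the resulting kernel is irreducible with invariant measure $\pi^{\mathrm I}$. Write the invariant measure for small $x$ as $(1+v)\pi^{\mathrm I}$.

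To first order in $x$, and up to a common factor, the net flow from $y$ to $y'$ along each of the five edges is $v(y)-v(y')$. The net flow from $j^-$ to $j^+$ due to jumps is
\[
\varpi_j\,[v(j^-)-v(j^+)+x_j].
\]
Invariance means that the flows balance at each point. These equations determine $v$ up to a constant, and hence determine the output log-odds $x_j':=v(j^+)-v(j^-)$.

As $\lambda\to0$, the equations tend to those in which the links $\{3^-,3^+\}$ and $\{4^-,4^+\}$ are absent. The remaining seven links form a spanning tree. The limiting system is therefore non-singular modulo constants, and all its flows vanish. Following the path $1^-,1^+,2^-,2^+$, we find that the linear map $x\mapsto x'$ converges to
\[
T^{\mathrm I}x=(x_1,\ x_2,\ x_1+x_2,\ x_1+x_2).
\]
For type II the limit is $T^{\mathrm{II}}x=(x_3+x_4,\ x_3+x_4,\ x_3,\ x_4)$. Observe that
\[
(T^{\mathrm I})^2=T^{\mathrm I},\qquad T^{\mathrm{II}}T^{\mathrm I}(2,2,1,1)=4\cdot(2,2,1,1).
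\]

\smallskip
\emph{The sampler.} Choose a directed cycle in $\Gamma$ through $\ell\geq2$ distinct vertices. Make one of them type II and the others type I, and give each arrow of the cycle the probability $\epsilon$. For a parameter $\gamma\geq0$, give probability $\gamma$ to every other arrow of $\Gamma$ which ends on the cycle. Replace each kernel $K_i$ on the cycle by $(1-\gamma)K_i+\gamma\,1\otimes\pi_i$. Vertices off the cycle receive the target $\pi^{\mathrm I}$, the kernel $1\otimes\pi^{\mathrm I}$ and any admissible positive probabilities on their incoming arrows.

For $z=(\mu^1,\dots,\mu^r)$, let $P_z$ be the product kernel on $E^r$ obtained by freezing the empirical measures in (\ref{eq:network}) at $z$. Let $\omega(z)$ be the vector of marginals of its invariant measure. Then $z^*:=(\pi_1,\dots,\pi_r)$ is a fixed point of $\omega$. Near $z^*$, $\omega$ depends only upon the log-odds within the rings, and it is jointly smooth in $z$ and $\gamma$.

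At $\gamma=0$, the chains on the cycle read only the histories on the cycle. So the Jacobian is block triangular, and one diagonal block is the block-cyclic matrix of their linear responses. As $\lambda\to0$, this block tends to a matrix with the eigenvalue $4^{1/\ell}>1$. By continuity of the spectrum, we may fix first $\lambda>0$ and then $\gamma>0$ so that $D\omega(z^*)$ has an eigenvalue with real part greater than one. The feeding graph is now exactly $\Gamma$, and the entries of $P_z$ are bounded below uniformly in $z$.

\smallskip
\emph{Non-convergence.} Write $X_n=(X_n^i)_i$, $S_n=(S_n^i)_i$ and $\Phi(x)=(\delta_{x^i})_i$, so that
\[
S_{n+1}=S_n+\frac{\Phi(X_{n+1})-S_n}{n+2}.
\]
We work in the affine space of $r$-tuples of signed measures of mass one. The function $\hat\Phi_z:=\sum_{k\geq0}[P_z^k\Phi-\omega(z)]$ solves the Poisson equation $\hat\Phi_z-P_z\hat\Phi_z=\Phi-\omega(z)$. It is uniformly bounded, and smooth in $z$ near $z^*$. Set
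\[
Z_n:=S_n+\frac{P_{S_n}\hat\Phi_{S_n}(X_n)}{n+2},\qquad\xi_{n+1}:=\hat\Phi_{S_n}(X_{n+1})-P_{S_n}\hat\Phi_{S_n}(X_n).
\]
The events $\{S_n\to z^*\}$ and $\{Z_n\to z^*\}$ coincide. Both $S_{n+1}-S_n$ and $Z_n-S_n$ are $O(1/n)$. Hence, on this event, $(Z_n)$ satisfies the quoted recursion with $F(z)=\omega(z)-z$ near $z^*$ and $\zeta_n=O(1/n)$.

It remains to check the noise condition. For a unit tangent vector $v$, the function $v\cdot\Phi$ is not constant on $E^r$. By the Poisson equation, neither is $v\cdot\hat\Phi_{z^*}$. By compactness, the oscillation of $v\cdot\hat\Phi_z$ is bounded below, uniformly in $v$ and in $z$ near $z^*$. Since the entries of $P_z$ are bounded below, so is $\EE[|v\cdot\xi_{n+1}|\mid\mathscr{G}_n]$ when $S_n$ is near $z^*$. The quoted theorem gives $\PP(S_n\to z^*)=0$.
\end{proof}

\noindent\emph{\textbf{Remark 3}. In the example, a chain adds together the errors in two rings which it visits often, and writes their sum into two rings which it visits rarely. At the other temperature the frequent and rare rings are exchanged, so the error doubles again on its way back. By Theorem \ref{thm:self}, a single reversible chain cannot sustain such an amplification.}

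\medskip
\noindent\emph{\textbf{Remark 4}. Our results concern consistency. They give no rate, and we do not claim that self-feeding reduces the variance. Reversibility is essential to Step 4, and we do not know whether Theorem \ref{thm:self} holds without it. Nor do we treat chains with different kernels which merge their histories into one list per ring. In that scheme the effective $\epsilon_{ik}$ depend upon the ring and upon the past.}

\vspace{0.15in}
\centerline{REFERENCES}
\begin{list}{}{\setlength{\itemindent}{-0.3in}}
\item {\sc Andrieu}, C., {\sc Jasra}, A., {\sc Doucet}, A. \& {\sc Del Moral}, P.~(2007). Non-linear Markov chain Monte Carlo via self interacting approximations. Technical Report, University of Bristol.
\item {\sc Andrieu}, C., {\sc Jasra}, A., {\sc Doucet}, A. \& {\sc Del Moral}, P.~(2008). A note on convergence of the equi-energy sampler. {\it Stoch. Anal. Appl.}, {\bf 26}, 298--312. arXiv:0711.0164.
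\item {\sc Andrieu}, C., {\sc Jasra}, A., {\sc Doucet}, A. \& {\sc Del Moral}, P.~(2011). On nonlinear Markov chain Monte Carlo. {\it Bernoulli}, {\bf 17}, 987--1014.
\item {\sc Atchad\'e}, Y.~(2010). A cautionary tale on the efficiency of some adaptive Monte Carlo schemes. {\it Ann. Appl. Probab.}, {\bf 20}, 841--868.
\item {\sc Atchad\'e}, Y. \& {\sc Liu}, J. S.~(2006). Discussion of Kou, Zhou \& Wong. {\it Ann. Statist.}, {\bf 34}, 1620--1628.
\item {\sc Bandyopadhyay}, A., {\sc Janson}, S. \& {\sc Thacker}, D.~(2020). Strong convergence of infinite color balanced urns under uniform ergodicity. {\it J. Appl. Probab.}, {\bf 57}, 853--865.
\item {\sc Bena\"{\i}m}, M.~(1997). Vertex-reinforced random walks and a conjecture of Pemantle. {\it Ann. Probab.}, {\bf 25}, 361--392.
\item {\sc Bercu}, B., {\sc Del Moral}, P. \& {\sc Doucet}, A.~(2012). Fluctuations of interacting Markov chain Monte Carlo methods. {\it Stoch. Proc. Appl.}, {\bf 122}, 1304--1331.
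\item {\sc Brandi\`ere}, O. \& {\sc Duflo}, M.~(1996). Les algorithmes stochastiques contournent-ils les pi\`eges? {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 32}, 395--427.
\item {\sc Del Moral}, P. \& {\sc Miclo}, L.~(2004). On convergence of chains with occupational self-interactions. {\it Proc. R. Soc. Lond. A}, {\bf 460}, 325--346.
\item {\sc Donsker}, M. D. \& {\sc Varadhan}, S. R. S.~(1975). On a variational formula for the principal eigenvalue for operators with maximum principle. {\it Proc. Nat. Acad. Sci. USA}, {\bf 72}, 780--783.
\item {\sc Earle}, G. \& {\sc Van Koten}, B.~(2022). Aggregation methods for computing steady-states in statistical physics. arXiv:2209.11164.
\item {\sc Fort}, G., {\sc Moulines}, E. \& {\sc Priouret}, P.~(2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. {\it Ann. Statist.}, {\bf 39}, 3262--3289.
\item {\sc Friedland}, S. \& {\sc Karlin}, S.~(1975). Some inequalities for the spectral radius of non-negative matrices and applications. {\it Duke Math. J.}, {\bf 42}, 459--490.
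\item {\sc Hua}, X. \& {\sc Kou}, S. C.~(2011). Convergence of the equi-energy sampler and its application to the Ising model. {\it Statist. Sinica}, {\bf 21}, 1687--1711.
\item {\sc Hutson}, V., {\sc Shen}, W. \& {\sc Vickers}, G. T.~(2001). Estimates for the principal spectrum point for certain time-dependent parabolic operators. {\it Proc. Amer. Math. Soc.}, {\bf 129}, 1669--1679.
\item {\sc Kou}, S. C., {\sc Zhou}, Q. \& {\sc Wong}, W. H.~(2006). Equi-energy sampler with applications in statistical inference and statistical mechanics (with discussion). {\it Ann. Statist.}, {\bf 34}, 1581--1619.
\item {\sc Mailler}, C. \& {\sc Marckert}, J.-F.~(2017). Measure-valued P\'olya urn processes. {\it Electron. J. Probab.}, {\bf 22}, no.~26.
\item {\sc Meyn}, S. P. \& {\sc Tweedie}, R. L.~(1993). {\it Markov Chains and Stochastic Stability}. Springer: London.
\item {\sc Pemantle}, R.~(1990). Nonconvergence to unstable points in urn models and stochastic approximations. {\it Ann. Probab.}, {\bf 18}, 698--712.
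\item {\sc Pillai}, N. S. \& {\sc Smith}, A.~(2013). Finite sample properties of adaptive Markov chains via curvature. arXiv:1309.6699.
\item {\sc Roberts}, G. O. \& {\sc Tweedie}, R. L.~(1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. {\it Biometrika}, {\bf 83}, 95--110.
\item {\sc Schreck}, A., {\sc Fort}, G. \& {\sc Moulines}, E.~(2013). Adaptive equi-energy sampler: convergence and illustration. {\it ACM Trans. Model. Comput. Simul.}, {\bf 23}. arXiv:1207.0662.
\item {\sc Tierney}, L.~(1994). Markov chains for exploring posterior distributions. {\it Ann. Statist.}, {\bf 22}, 1701--1762.
\end{list}

\end{document}
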